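# IDENTIFYING LATENT CAUSAL GRAPHS VIA PSEUDO-LIKELIHOOD POSTERIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal representation learning (CRL) seeks latent causal factors and their graph. The CLIMB model of Kori et al. is trained with an unusual variational posterior, a product of full conditionals, which over-counts the latent variables and need not integrate to one. We ask what this objective learns. First, we prove that every positive density is proportional to the product of the full conditionals of exactly one distribution, and that this distribution uniquely maximises the objective. Second, we show that over-counting identifies the causal graph. Every DAG fits the data equally well, so with a normalised posterior any edge penalty selects the empty graph. With the over-counting posterior, a small edge penalty selects the true graph among all models that fit. This requires nearly orthogonal causal columns in the decoder Jacobian, with relative lengths that vary with style. The guarantee uses one unlabelled distribution, holds at small positive noise, and is uniform over competing networks of every size.

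## 1 INTRODUCTION

Recovering a latent causal model from observational data involves two problems. The first is to recover the exogenous noise $u$. Gaussian mixture priors and piecewise-linear decoders achieve this without labels (Kivva et al., 2022). The second is to decide where the causal mechanisms $c=T(u)$ end and the decoder begins. A flexible decoder can absorb the mechanisms, so the likelihood cannot settle this.

Kori et al. (2025) propose CLIMB, which splits the latent space into causal factors $c$ and independent style variables $z$. Their proof of DAG identifiability takes element-wise identifiability of $c$ as a premise (their Eq. 29). Separately, they train with the posterior $\prod_i q(c_i\mid c_{-i})$ (their Eq. 4), and note that it resembles a pseudo-likelihood and may over-count. This posterior plays no part in their theory.

In this work we ask what the over-counting does, and find that it can supply the missing premise. Table 1 places the result among existing guarantees. Our main contributions are: (i) *Pseudo-likelihood inference*: we characterise the optimum of the variational problem for every positive target, and compute its gap in the small-noise limit; (ii) *Identifiability guarantees*: we show that this gap selects the true DAG and causal factors; and (iii) *Sharpness*: we need style variation only along the transitive reduction of the DAG, and show that none of these edges can be exempted.

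Table 1: Settings and conclusions of the closest identifiability results.

| METHOD | DATA | MIXING | IDENTIFIED |
|---|---|---|---|
| Kivva et al. (2022); Wu (2026) | One distribution | Piecewise-linear | Mixture latents |
| Kori et al. (2025) | One distribution | Piecewise-linear | Noise; DAG given the factors |
| Welch et al. (2024) | One distribution | Linear | Causal layers |
| Simon et al. (2026) | One distribution | Analytic, all columns exactly orthogonal | Factors, no graph |
| Ng et al. (2026) | Several environments | Nonparametric | DAG |
| This work | One distribution | Piecewise-linear, causal columns nearly orthogonal | DAG |

## 2 RELATED WORKS

**Identifiable Representation Learning.** Our recovery of the noise follows Kivva et al. (2022). The idea that a variational gap is a useful inductive bias comes from Rolinek et al. (2019) and Reizinger et al. (2022), the latter being the closest precedent. For a fixed smooth decoder and a factorised Gaussian encoder, they show that the gap tends to the independent mechanism analysis (IMA) contrast of Gresele et al. (2021). We treat non-factorised, nonparametric posteriors and obtain a graph recovery theorem that is uniform over competitors. Jacobian conditions also identify dependent factors (Matthes et al., 2025; Simon et al., 2026) and content-style blocks (Timilsina et al., 2026). Simon et al. point out that orthogonal mixing after a triangular map resembles a QR decomposition. We combine that structure with joint diagonalisation (Pham & Cardoso, 2001) to determine the causal order.

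**Products of Conditionals.** The pseudo-likelihood is due to Besag (1975). Using it in the ELBO replaces entropy by erasure entropy (Verdú & Weissman, 2008), which is smaller by the dual total correlation (Han, 1978). Wu & Blei (2024) study a related objective penalised by total correlation. Our analysis uses the duality between entropy and Brascamp–Lieb inequalities (Carlen & Cordero-Erausquin, 2009). Applied to the Loomis–Whitney inequality, the factorisation theorem of Carbery et al. (2018) bounds a function by a product of kernels. We need equality, compatible kernels and uniqueness. On finite spaces these amount to Perron–Frobenius theory for multilinear forms and hypergraphs (Friedland et al., 2013; Lu & Man, 2016).

## 3 FORMALISM

There are $n\ge2$ causal factors and $d$ style variables. Both numbers and the noise level $\sigma$ are known. A map is *piecewise-linear* (PL) if it is continuous and affine on each of finitely many polyhedra covering its domain. Further notation is in Appendix A.

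### 3.1 GENERATIVE MODEL

A model $\theta=(p_u,p_z,A,T,\psi)$ generates

$$u\sim p_u,\qquad z\sim p_z,\qquad c=T(u),\qquad x=\psi(c,z)+\sigma\epsilon, \tag{1}$$

with $u$, $z$ and $\epsilon\sim\mathcal N(0,I)$ independent. The priors are finite Gaussian mixtures (GMMs) with distinct components and positive diagonal covariances. The map $T$ is a bi-Lipschitz PL bijection defined by $c_k=g_k(c_{\mathrm{pa}(k)},u_k)$. Parents are taken in the DAG $A$, and $g_k$ is continuous and bijective in $u_k$. The decoder $\psi:\mathbb R^{n+d}\to\mathbb R^D$ is PL and bi-Lipschitz.

The noise-identifiability proof of Kori et al. also works with PL maps. Theorem 4(b) allows more general mechanisms.

**Definition 1.** (Equivalence) Two models are *equivalent* if they give the same law to $\psi(c,z)$. Since Gaussian convolution is injective, this means that they give the same law to $x$.

### 3.2 POSTERIOR AND TRAINING OBJECTIVE

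For a probability density $q$ on $\mathbb R^n$, write

$$\tilde q(c)=\prod_{i=1}^n q(c_i\mid c_{-i})=\frac{q(c)^n}{\prod_i q_{-i}(c_{-i})},$$

with $\tilde q=0$ where $q=0$. On data from $\theta$, a candidate $\theta'$ receives the score

$$\mathcal J(\theta')=\mathbb E_x\sup_{q,\nu}\ \mathbb E_{c\sim q}\mathbb E_{z\sim\nu}\log\frac{p_{\theta'}(x,c,z)}{\tilde q(c)\,\nu(z)}\ -\ \lambda|A'|, \tag{2}$$

where $\nu$ ranges over diagonal Gaussians. This is the CLIMB objective with an unrestricted encoder and a single graph. The edge penalty is the log-density of a sparse Bernoulli graph prior, up to a constant.

Let $\mathcal J^{\rm norm}$ be the same score with $q$ in place of $\tilde q$. We call $e(\theta')=\mathcal J^{\rm norm}(\theta')-\mathcal J(\theta')$ the *over-counting cost*.

*Remark 1.* Equation (2) takes the factors to be the conditionals of the density being sampled. Under a random Gibbs scan, separately learned factors $k_i(c_i\mid c_{-i})$ do no better. A stationary density satisfies $q=\frac1n\sum_iq_{-i}k_i$. Scoring each factor when it is drawn gives the entropy term $\sum_i[\mathrm{Ent}(q_{-i}k_i)-\mathrm{Ent}(q_{-i})]$. When these entropies are finite, concavity bounds this by $-\mathbb E_q\log\tilde q$. A fixed-order scan with incompatible factors can instead become autoregressive, and our guarantees do not cover it.

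## 4 THEORETICAL ANALYSIS

We first solve the inner problem in (2), then compute its gap, and finally turn to identifiability. Full proofs are in Appendix B.

**Theorem 1.** *(Every density is a pseudo-likelihood) Let $r$ be positive and integrable on $\mathbb R^n$.*

*(a) There is exactly one probability density $q_r$ for which $\tilde q_r$ is a positive multiple of $r$.*

*(b) Put $\Gamma(r)=\log\int\tilde q_r$. Every density $q$ satisfies $\mathbb E_q\log(r/\tilde q)\le\log\int r-\Gamma(r)$, with equality exactly at $q=q_r$.*

*(c) For positive probability densities $r,r'$ and every $i$,*

$$\Gamma(r)\ge\tfrac1{32}\|r-r_i\otimes r_{-i}\|_1^2,\qquad \big|e^{-\Gamma(r)/n}-e^{-\Gamma(r')/n}\big|\le\|r-r'\|_1^{1/n}. \tag{3}$$

*Moreover, $\Gamma(r)=0$ exactly when $r$ is a product density.*

*Proof Sketch.* We (i) maximise a concave Loomis–Whitney functional; (ii) show that its maximiser is positive and consists of the marginals of one density; and (iii) obtain uniqueness from the AM–GM inequality. □

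The objective is therefore still a lower bound. At its optimum the product of conditionals has exactly the shape of the target, and the gap is the logarithm of its total mass.

Let $G=J_\psi^\top J_\psi$, with leading $n\times n$ block $G_{cc}$. For positive definite $V$, define

$$\gamma(V)=\min_S\ n\log\frac{\frac1n\operatorname{tr}\big[(SVS)^{1/2}\big]}{\det(SVS)^{1/(2n)}},\qquad \beta(G)=\frac12\log\frac{\det G_{cc}\prod_{l>n}G_{ll}}{\det G},$$

where $S$ ranges over positive diagonal matrices.

**Theorem 2.** *(Small-noise gap) A Gaussian with precision $V$ has $\Gamma=\gamma(V)$. For every model, evaluated on its own data with $\lambda=0$,*

$$\lim_{\sigma\to0}\big[\mathbb E\log p_\theta(x)-\mathcal J^{\rm norm}(\theta)\big]=\mathbb E\,\beta(G),\qquad \lim_{\sigma\to0}e(\theta)=\mathbb E\,\gamma(G_{cc}).$$

*Proof Sketch.* We (i) solve the Gaussian case by a matrix square root; and (ii) rescale the posterior by $\sigma$ and pass to the limit using (3). □

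*Remark 2.* The contrast $\gamma$ compares the arithmetic and geometric means of the singular values of the column-rescaled Jacobian. Replacing the arithmetic mean by the quadratic mean gives the IMA contrast.

The following assumptions concern the true model only.

**Assumption 1.** (Mixture variability) Each of $p_u$ and $p_z$ has two components whose coordinate-wise variance ratios are pairwise distinct. Further, $d>n$, and any two components of $p_z$ have different variances in every coordinate.

Under Assumption 1, equivalent models share $u$ and $z$ up to permutation, scaling and translation (Lemma 2). We absorb these transformations and label each node by its noise variable, so that $A'$ and $A$ can be compared edge by edge.

**Proposition 1.** *(Normalised posteriors select the empty graph) Every DAG is the graph of a model equivalent to $\theta$. Under Assumption 1, for all $\sigma,\lambda>0$, the maximisers of $\mathcal J^{\rm norm}$ among these models are exactly those with no edges.*

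**Assumption 2.** (Orthogonal causal columns) Almost everywhere, $G_{cc}=\operatorname{diag}(a_1^2,\dots,a_n^2)$, where $a_i(c,z)=|\partial\psi/\partial c_i|$.

Let $W(c)=\partial u/\partial c$. An edge $i\to k$ is *active* at $c$ if $W_{ki}(c)\ne0$. A pair $\{i,k\}$ is *modulated* at $c$ if $z\mapsto a_i(c,z)/a_k(c,z)$ is not almost everywhere constant. In words, style changes the relative visibility of the two factors. The *transitive reduction* of $A$ consists of the edges $i\to k$ with no longer directed path from $i$ to $k$.

**Assumption 3.** (Style modulation) Every edge of $A$ is active on a set of positive measure. Every edge of the transitive reduction is simultaneously active and modulated on a set of positive measure.

**Theorem 3.** *($A$-identifiability) Let $\theta_0=(p_u,p_z,A,T,\psi_0)$ satisfy Assumptions 1–3. There is $\delta>0$ such that, for each $0<\lambda\le\delta/(|A|+1)$, there is $\eta>0$ with the following property. Let the data come from $\theta=(p_u,p_z,A,T,\psi)$, where $\operatorname{Lip}(\psi-\psi_0)<\eta$ and $0<\sigma<\eta$. Then $e(\theta)\le\lambda/2$, and every model $\theta'$ equivalent to $\theta$ satisfies:*

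*(a) if $A\not\subseteq A'$, then $e(\theta')\ge\delta$;*

*(b) if $A'\ne A$, then $\mathcal J(\theta')\le\mathcal J(\theta)-\lambda/2$.*

*Proof Sketch.* We show that (i) a competitor with small cost nearly factorises the local Gaussian posteriors; (ii) a triangular map can do so only by following their Cholesky factors; and (iii) since the same map must serve every style, it must respect the true order and keep every true edge. □

*Remark 3.* The constants do not depend on the competitor, whose mechanisms may oscillate at scales below $\sigma$. Theorem 3 therefore does not follow from the limit in Theorem 2. It also holds if $q$ is restricted to any family containing the diagonal Gaussians, including mean-field encoders.

**Theorem 4.** *($c$-identifiability) Let $\theta$ satisfy Assumptions 1 and 2, let $\theta'$ be equivalent to it, and set $\lambda=0$. Suppose that either*

*(a) Assumption 3 holds; or*

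*(b) the factors of both models have arbitrary regular densities in place of PL mechanisms, the true density is nowhere flat (Appendix A), and every pair is modulated at almost every $c$.*

*Then $\lim_{\sigma\to0}[\mathcal J(\theta)-\mathcal J(\theta')]\ge0$, with equality exactly when $c'$ is a permutation of element-wise transformations of $c$.*

*Proof Sketch.* We (i) reduce equality to a joint diagonalisation over styles; and (ii) show that the Jacobian of $c\mapsto c'$ is a scaled permutation, with the same permutation everywhere. □

In case (a), equality makes both the noise and the factors agree element-wise, so the two models give the same counterfactuals. Case (b) addresses the question of general transformations that Kori et al. list as a limitation.

## 5 ANALYTICAL EVALUATION

We examine the results on examples that can be computed exactly.

**Admissible Decoders.** Assumption 2 holds whenever different factors act on different pixels, however style acts on those pixels. For an explicit example, let

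$$\chi(s,w)=(s,w)+\tfrac15\max(s+w,0)\,(1,-2).$$

Its Jacobian is either the identity or has the orthogonal columns $\frac15(6,-2)$ and $\frac15(1,3)$. Both determinants are positive, so $\chi$ is a bi-Lipschitz bijection. Let $\psi_0$ apply $\chi$ to each pair $(c_l,z_l)$ and fix the remaining coordinates. Then $a_l^2$ equals $1$ or $8/5$ according to the sign of $c_l+z_l$, so every pair is modulated everywhere. Theorem 3 thus applies to every DAG and all PL mechanisms with active edges.

**Sharpness.** Fix a DAG, linear mechanisms with active edges, and an edge $i\to k$ of the transitive reduction. Apply $\chi$ only for $l\notin\{i,k\}$. Every pair except $\{i,k\}$ is then modulated, and $a_i=a_k=1$.

The proper ancestors of $k$ other than $i$ form a set closed under taking parents, and this set contains the parents of $i$. Hence some causal order places $i$ immediately before $k$. Let $O$ rotate the $(i,k)$-plane, with row $k$ proportional to $(W_{ki},W_{kk})$. Set $c'=Oc$ and $\psi'(c',z)=\psi_0(O^\top c',z)$. Then $W'=WO^\top$ has $W'_{ki}=0$ and $W'_{ik}\ne0$, and is triangular once $i$ and $k$ are swapped.

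This equivalent model reverses the edge and still has diagonal $G'_{cc}$, so its cost tends to zero. The conclusions of Theorems 3(a) and 4 fail. If $A$ is complete, that of Theorem 3(b) fails too.

**Comparison with Mean Field.** For two columns at angle $\vartheta$, equation (5) below gives $\gamma=\log\frac{1+\sin\vartheta}{2\sin\vartheta}$. The mean-field gap is $-\log\sin\vartheta$, asymptotically twice as large near orthogonality. For $V=R^2$ with $R=(1-\frac\kappa n)I+\frac\kappa n\mathbf 1\mathbf 1^\top$, we get $\gamma\to\kappa-\log(1+\kappa)$ as $n\to\infty$, and the mean-field gap is larger by $\kappa^2/2$. Over-counting can thus penalise dependence far more weakly than a factorised encoder does.

## 6 DISCUSSION

**Relation to likelihood-based identifiability.** Each ingredient of CLIMB has a separate role. The mixture priors identify the noise and the partition. The partition forces one set of mechanisms to serve all styles. Over-counting then penalises mechanisms that leave the posterior dependent. By Proposition 1, replacing the posterior with an unrestricted normalised one tightens the bound and loses the graph.

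**Limitations:** (i) We compare models that fit the population distribution exactly, and prove nothing about approximate fits, finite samples or gradient training; (ii) the constants $\delta$ and $\eta$ are not explicit; (iii) Theorem 4 is a limit for each fixed competitor, unlike Theorem 3; and (iv) near-orthogonality is a real restriction, although Proposition 1 shows that some further condition on the decoder is needed. We have not tested whether the CLIMB benchmarks satisfy it.

In conclusion, a product of conditionals defines a valid variational bound with a unique optimum. Under the stated conditions, the excess mass of this product identifies a latent causal graph that the likelihood leaves entirely undetermined.

## A NOTATIONS

- $q_i$ and $q_{-i}$ are the marginals of $c_i$ and $c_{-i}$. Identities between densities hold almost everywhere (a.e.).
- $h_\#$ is push-forward, $\mathrm{Ent}$ is differential entropy, and $\Phi$ is the standard normal CDF.
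- A matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix. An affine map is monomial if its linear part is.
- A density $p$ is *regular* if it is bounded, continuous a.e., has a finite second moment, and satisfies $\log p(s)\ge-C(1+|s|^2)$.
- A density $p$ is *nowhere flat* if no distributional derivative $\partial_v\log p$ with $v\ne0$ is constant on a nonempty open set.

A positive analytic density is nowhere flat, since otherwise it would be exponential along parallel lines and not integrable. Hence the density $p_c$ of the factors in (1) is regular and nowhere flat.

## B PROOFS

### B.1 PROOF OF THEOREM 1

Call $m=(m_1,\dots,m_n)$ *feasible* if each $m_i\ge0$ is a function of $c_{-i}$ with integral at most one. The Loomis–Whitney (1949) inequality states that $\int\prod_im_i^{1/(n-1)}\le1$. With Hölder's inequality, it gives

$$\Lambda(m):=\int\Big(r\prod_im_i\Big)^{1/n}\le\Big(\int r\Big)^{1/n}. \tag{4}$$

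The functional $\Lambda$ is concave and homogeneous of degree one. Let $N=N(r)>0$ be its supremum. We will use that a function independent of each coordinate in turn is constant a.e.

**1. Existence of a maximiser.** By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. Apply this to a maximising sequence. The means are still maximising by concavity, and their limit $m$ is feasible by Fatou's lemma. The corresponding products $\prod_im_i^{1/n}$ are bounded in $L^{n/(n-1)}$ and converge a.e., hence weakly. Since $r^{1/n}\in L^n$, we get $\Lambda(m)=N$. Maximality forces $\int m_i=1$.

**2. Positivity.** Take a strictly positive feasible $m^0$. Homogeneity gives $[\Lambda(m+tm^0)-\Lambda(m)]/t\le N$. The integrand of this quotient is nonnegative. As $t\downarrow0$, it tends to infinity wherever some but not all $m_i$ vanish. By Fatou's lemma, that set is null. The indicators $1\{m_i>0\}$ therefore coincide a.e., so they are constant. Since $N>0$, every $m_i$ is positive a.e.

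**3. Construction of $q_r$.** Let $b_i=\int(r\prod_{l\ne i}m_l)^{1/n}dc_i$. The density $m_i$ maximises $\int m_i^{1/n}b_i$, with value $N$. Duality of $L^p$ spaces and equality in Hölder's inequality give $b_i=Nm_i^{(n-1)/n}$. Hence $q_r:=(r\prod_im_i)^{1/n}/N$ has marginals $(q_r)_{-i}=m_i$, and $\tilde q_r=r/N^n$.

**4. Uniqueness.** Suppose $\tilde q=r/\kappa^n$ with $\kappa>0$. For any feasible $m'$, the AM–GM inequality gives

$$\Lambda(m')=\kappa\,\mathbb E_q\prod_i\Big(\frac{m'_i}{q_{-i}}\Big)^{1/n}\le\frac\kappa n\sum_i\int m_i'\le\kappa.$$

Equality holds at $m'_i=q_{-i}$, so $\kappa=N$. Conversely, equality forces the ratios $m_i'/q_{-i}$ to coincide, hence to be constant, hence to equal one. Thus the maximiser is unique, $q_{-i}=m_i$, and $q=q_r$. This proves (a).

**5. The bound.** For any density $q$, put $\phi=(r\prod_iq_{-i})^{1/n}$ and $Z=\int\phi\le N$. Then

$$\mathbb E_q\log(r/\tilde q)=n\log Z-n\,\mathrm{KL}(q\,\|\,\phi/Z)\le n\log N=\log\textstyle\int r-\Gamma(r).$$

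Equality means $q_{-i}=m_i$ for all $i$ and $q=\phi/N$. This proves (b).

**6. Stability.** Let $\int r=1$ and $q=q_r$. Almost everywhere,

$$\Gamma(r)=\log\frac{\tilde q}{r}=\log\frac qr+\sum_i\log\frac{q}{q_{-i}\,q(c_i\mid c_{<i})}.$$

Each denominator on the right is a probability density, so taking expectations under $q$ gives a sum of KL divergences. In particular, $\Gamma(r)$ bounds both $\mathrm{KL}(q\|r)$ and $\mathrm{KL}(q\|q_1\otimes q_{-1})$. Any coordinate can be placed first. Pinsker's inequality and the triangle inequality then give $\|r-r_i\otimes r_{-i}\|_1\le4\sqrt{2\Gamma(r)}$. Hence $\Gamma(r)=0$ forces $r$ to be a product. Conversely, a product satisfies $\tilde r=r$.

Finally, $e^{-\Gamma(r)/n}=N(r)$. The second bound in (3) follows from (4) and $|r^{1/n}-r'^{1/n}|\le|r-r'|^{1/n}$. □

### B.2 PROOF OF THEOREM 2

**1. Gaussian targets.** For $S=\operatorname{diag}(e^{s_i})$, consider $f(S)=\operatorname{tr}[(SVS)^{1/2}]-\sum_is_i$. It is coercive, because the trace is at least $\lambda_{\min}(V)^{1/2}\sum_ie^{s_i}$. With $R=(SVS)^{1/2}$, we have $\partial f/\partial s_i=R_{ii}-1$. At a minimiser, $R$ therefore has unit diagonal.

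Centre the target, and let $q$ be the centred Gaussian with precision $K=S^{-1}RS^{-1}$. Then $\operatorname{diag}K=S^{-2}$ and $KS^2K=V$, so

$$\tilde q(c)=\prod_i\sqrt{\frac{K_{ii}}{2\pi}}\,e^{-(Kc)_i^2/(2K_{ii})}=\frac{e^{-c^\top Vc/2}}{(2\pi)^{n/2}\det S}.$$

By Theorem 1,

$$\Gamma=-\log\det R=\min f-n-\tfrac12\log\det V. \tag{5}$$

Minimising $f$ first over scalar multiples of $S$ shows that this equals $\gamma(V)$. In particular, $\gamma(V)=0$ exactly when $V$ is diagonal.

**2. Decomposition of the gap.** For fixed $x$ and $\nu$, define

$$r_\nu(c)=\exp\mathbb E_\nu\log\frac{p(c,z\mid x)}{\nu(z)},\qquad B(\nu)=-\log\int r_\nu.$$

Jensen's inequality gives $B\ge0$. By Theorem 1, the supremum in (2) is $\log p(x)-\Delta$, and its normalised version is $\log p(x)-\Delta^0$, where

$$\Delta=\inf_\nu\,[B(\nu)+\Gamma(r_\nu)],\qquad\Delta^0=\inf_\nu B(\nu). \tag{6}$$

Thus $e=\mathbb E[\Delta-\Delta^0]$, with a nonnegative integrand.

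Under a bi-Lipschitz change $c'=h(c)$ and a monomial affine change of $z$, the function $r_\nu$ becomes $h_\#r_\nu$. Hence $\Delta^0$ is unchanged. If $h$ is also monomial affine, $\Delta$ is unchanged.

**3. The local limit.** Theorem 2 follows from the next lemma by dominated convergence.

**Lemma 1.** *Let $p$ be a regular density on $\mathbb R^{n+d}$, let $F$ be bi-Lipschitz and PL, and let $\operatorname{Lip}(F_j-F)\to0$ and $\sigma_j\to0$. Draw $s\sim p$ and $\epsilon$. Write the posterior of the model $(p,F_j,\sigma_j)$ at $x_j=F_j(s)+\sigma_j\epsilon$ in the coordinates $s+\sigma_j\tau$, where $\tau=(t,w)\in\mathbb R^n\times\mathbb R^d$. Put $J=J_F(s)$, $G=J^\top J$ and $b=1+|s|^2+|\epsilon|^2$. Then $0\le\Delta_j^0\le\Delta_j\le Cb$ for large $j$, uniformly in $(s,\epsilon)$, and almost surely:*

*(a) $\Delta_j^0\to\beta(G)$ and $\Delta_j\to\beta(G)+\gamma(G_{cc})$;*

*(b) if $B_j(\nu_j)\to\beta(G)$, then the normalisation of $r_{j,\nu_j}$ converges in $L^1$ to a Gaussian with covariance $G_{cc}^{-1}$.*

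*Proof.* The rescaled posterior is

$$\rho_j(\tau)\propto p(s+\sigma_j\tau)\,e^{-|\epsilon-y_j(\tau)|^2/2},\qquad y_j(\tau)=\frac{F_j(s+\sigma_j\tau)-F_j(s)}{\sigma_j}.$$

For large $j$, $|\tau|/C\le|y_j(\tau)|\le C|\tau|$. Regularity then gives the following bounds, first before normalisation and then, after integrating them, for $\rho_j$ itself:

$$-C(b+|\tau|^2)\le\log\rho_j(\tau)\le Cb-|\tau|^2/C. \tag{7}$$

Testing with standard normal $q$ and $\nu$ gives $\Delta_j\le Cb$.

Almost surely, $p$ is continuous at $s$ and $F$ is affine near $s$. By dominated convergence, $\rho_j$ then tends pointwise to the Gaussian with precision $G$ and mean $\mu=G^{-1}J^\top\epsilon$. For this limit, every $r_\nu$ is proportional to a Gaussian with precision $G_{cc}$. For $\nu=\mathcal N(m,\operatorname{diag}v)$, direct integration gives

$$B_\infty(\nu)=\beta(G)+\tfrac12(m-\mu_w)^\top G_*(m-\mu_w)+\tfrac12\sum_{l>n}\big(G_{ll}v_l-1-\log(G_{ll}v_l)\big),$$

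where $G_*$ is the Schur complement of $G_{cc}$. This has a unique minimiser, with value $\beta(G)$.

Parametrise $\nu$ by $(m,\log v)$. If $\nu_j\to\nu$, then (7) and dominated convergence give $r_{j,\nu_j}\to r_\nu$, first pointwise and then in $L^1$. Hence $B_j(\nu_j)\to B_\infty(\nu)$, and $\Gamma(r_{j,\nu_j})\to\gamma(G_{cc})$ by (3).

Also, (7) gives $B_j(\nu)\ge\mathbb E_\nu|w|^2/C-\mathrm{Ent}(\nu)-Cb$. Each sublevel set of $B_j$ therefore lies in a compact set independent of $j$. It follows that both infima in (6) converge to their limiting values, and that asymptotic minimisers of $B_j$ converge to the minimiser of $B_\infty$. □

### B.3 ALIGNMENT AND PROOF OF PROPOSITION 1

**Lemma 2.** *Let $\theta$ satisfy Assumption 1 and let $\theta'$ be equivalent to it. Then $\psi'^{-1}\circ\psi(c,z)=(h(c),h_z(z))$, where $h$ is a bi-Lipschitz PL bijection and $h_z$ is monomial affine. This holds for any regular $p_c,p_c'$ with $p_c$ nowhere flat. For models of the form (1), $T'^{-1}\circ h\circ T$ is also monomial affine.*

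*Proof.* **1. The style prior does not split.** Suppose $\partial_v\partial_{v'}\log p_z=\kappa$ on a nonempty open set. We claim that $v=0$ or $v'=0$.

Write $p_z=\sum_le^{Q_l}$, ordering the quadratics by strictly decreasing coefficient of $z_1^2$. By analyticity, everywhere,

$$0=p_z\,\partial_v\partial_{v'}p_z-\partial_vp_z\,\partial_{v'}p_z-\kappa p_z^2=\sum_{l\le l'}P_{ll'}e^{Q_l+Q_{l'}},$$

with polynomials $P_{ll'}$. Let $z_1\to\infty$ with the other coordinates fixed. The dominant exponential is $e^{2Q_1}$, followed by $e^{Q_1+Q_2}$, so $P_{11}=P_{12}=0$. However,

$$P_{12}=\partial_v\partial_{v'}(Q_1+Q_2)-2\kappa+\partial_v(Q_1-Q_2)\,\partial_{v'}(Q_1-Q_2).$$

The Hessian of $Q_1-Q_2$ is invertible, so this polynomial has degree two unless $v=0$ or $v'=0$.

**2. Separating $c$ from $z$.** Both decoders have the same closed image, the support of the noiseless data. So $(c',z')=\psi'^{-1}\psi(c,z)$ is a bi-Lipschitz PL bijection. On a box where it is affine,

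$$\log p_c(c)+\log p_z(z)=\log p_c'(c')+\log p'_z(z')+\text{const}.$$

Take directions $X=(X_c,X_z)$ along which $z'$ is constant, and $Y=(Y_c,Y_z)$ along which $c'$ is constant. Applying $\partial_X\partial_Y$ in the sense of distributions gives

$$\partial_{X_c}\partial_{Y_c}\log p_c(c)=-\partial_{X_z}\partial_{Y_z}\log p_z(z),$$

so both sides are constant. The directions $Y$ form a space of dimension $d>n$, so one of them has $Y_z\ne0$. By Step 1, every $X$ has $X_z=0$, and hence $X_c$ ranges over $\mathbb R^n$.

For every $Y$, the derivative $\partial_{Y_c}\log p_c$ is then constant on the box, which forces $Y_c=0$. The Jacobian is block diagonal a.e., so the map has the form $(h(c),h_z(z))$.

**3. PL bijections between mixtures.** This step is due to Kivva et al. (2022), and we include a short argument. Both $h_z$ and $T'^{-1}hT$ carry one GMM to another. By analyticity, the affine extension of each piece does the same. After whitening both mixtures, every piece is therefore an isometry. Isometries that agree on a facet are equal or differ by the reflection in it, and the reflection contradicts injectivity. So the map is affine, say with linear part $L$.

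The components of a finite Gaussian mixture are determined by its law (Yakowitz & Spragins, 1968). Hence $L\Sigma_1L^\top$ and $L\Sigma_2L^\top$ are diagonal for the two covariances in Assumption 1, and so is $L\Sigma_1\Sigma_2^{-1}L^{-1}$. Since $\Sigma_1\Sigma_2^{-1}$ has distinct diagonal entries, $L$ is monomial. □

*Proof of Proposition 1.* Given $A'$, choose linear mechanisms $T'$ with that graph, and set $\psi'(c',z)=\psi(T(T'^{-1}c'),z)$. This model is equivalent to $\theta$. By Lemma 2 and the invariance noted after (6), all equivalent models have the same $\log p(x)-\Delta^0$. Their normalised scores differ only through $-\lambda|A'|$. □

### B.4 PROOF OF THEOREM 3

The first lemma is a stable form of the uniqueness of the Rosenblatt (1952) transform.

**Lemma 3.** *Let $t=\mu+M\xi$ have law $P$, where $\xi$ is standard normal and $M$ is lower triangular with positive diagonal. Let $h^j$ be bi-Lipschitz bijections of $\mathbb R^n$ such that $h_k^j$ depends only on $t_{\le k}$ and increases in $t_k$. Suppose $\Gamma(h^j_\#P)\to0$.*

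*(a) If also $\Gamma(h^j_\#P^*)\to0$ for a second Gaussian with factor $M^*$, then corresponding rows of $M^{-1}$ and $(M^*)^{-1}$ are proportional.*

*(b) If, for every $j$, $t_k$ is a function of $(h^j_l(t))_{l\ne i}$, then $M_{ki}=0$.*

*Proof.* Put $y=h^j(t)$, and let $U_k^j$ be the marginal CDF of $y_k$ evaluated at $y_k$. The vectors $y_{<k}$ and $t_{<k}$ determine each other. By monotonicity, the conditional CDF of $y_k$ given $y_{<k}$, evaluated at $y_k$, is therefore $\Phi(\xi_k)$. Its distance from $U_k^j$ is at most the total variation distance between the conditional and marginal laws of $y_k$. By (3), the mean of this distance tends to zero. Hence

$$U^j_k\to\Phi(\xi_k)\quad\text{in }P\text{-probability}. \tag{8}$$

(a) Along a subsequence, (8) and its analogue for $P^*$ hold for Lebesgue-almost every $t$. Both $U_k^j$ and $U_k^{*j}$ are increasing functions of $h_k^j(t)$. Passing to the limit gives

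$$[\xi_k(t)-\xi_k(t')]\,[\xi_k^*(t)-\xi_k^*(t')]\ge0$$

for almost all $t,t'$, and hence for all. Two nonzero linear forms with nonnegative product are proportional.

(b) Here $t_k$ is a function of $y_{-i}$. By (3), the law of $(U_i^j,t_k)$ is within $o(1)$ of the product of its marginals in total variation. By (8), $\Phi(\xi_i)$ and $t_k$ are independent. Thus $M_{ki}=\operatorname{Cov}(t_k,\xi_i)=0$. □

**Lemma 4.** *Under Assumption 2, call an invertible matrix $H$ admissible at $c$ if $H\operatorname{diag}(a(c,z))^{-2}H^\top$ is diagonal for almost every $z$.*

*(a) If a row of an admissible matrix is nonzero in columns $i$ and $k$, then $\{i,k\}$ is not modulated at $c$.*

*(b) Let Assumption 3 hold, and let $\pi$ order the nodes. Suppose that for almost every $c$ some $H=LW(c)$ is admissible, with $L$ lower triangular in the order $\pi$. Then $\pi$ is a causal order of $A$, and these matrices $H$ are diagonal.*

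*Proof.* (a) Let $v$ be the row. The vector $\operatorname{diag}(a)^{-2}v^\top$ is annihilated by the other $n-1$ rows, so its direction does not depend on $z$. Neither, then, does $v_ia_i^{-2}/(v_ka_k^{-2})$.

(b) Suppose $\pi$ is not causal. Let $k$ be its first node with a parent placed later, and let $E$ be the set of nodes before $k$. Then $E$ is closed under taking parents. The rows of $W$ indexed by $E$ vanish outside $E$, so $H_{kl}=L_{kk}W_{kl}$ for all $l\notin E$.

Among the parents of $k$ outside $E$, let $i$ come last in some causal order of $A$. A longer path from $i$ to $k$ would pass through a later parent of $k$. That parent lies in $E$, which would force $i\in E$. So $i\to k$ belongs to the transitive reduction. Wherever it is active, $H_{ki}H_{kk}\ne0$, and (a) contradicts Assumption 3.

Thus $\pi$ is causal and $H$ is lower triangular. The matrix $H\operatorname{diag}(a)^{-1}$ is invertible and triangular with orthogonal rows, so it is diagonal. □

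*Proof of Theorem 3.* **1. A sequence of low-cost competitors.** We first find $\delta,\eta_0>0$ such that (a) holds whenever $\sigma$ and $\operatorname{Lip}(\psi-\psi_0)$ are below $\eta_0$. If there are none, we can choose $\sigma_j\to0$, decoders with $\operatorname{Lip}(\psi_j-\psi_0)\to0$, and corresponding equivalent models $\theta'_j$ with $A\not\subseteq A'_j$ and $e(\theta_j')\to0$.

Pass to a subsequence with $A'_j=A'$ fixed, and let $\pi$ be a causal order of $A'$. By Lemma 2 we may take $u'=u$ and $z'=z$. Each $T_j'$ is triangular in the order $\pi$. Its $k$th coordinate is strictly monotone in $u_k$, in a direction that is constant by continuity. Sign changes of the factors preserve $\Gamma$, so we take it to be increasing.

**2. Localisation.** Generate all the data from one draw $(u,z,\epsilon)$. The nonnegative variables $\Delta'_j-\Delta^0_j$ tend to zero in mean, and hence almost surely along a further subsequence. Apply Lemma 1 in the coordinates $(u,z)$, with $F_j(u,z)=\psi_j(T(u),z)$. These maps do not involve the competitors. By (6),

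$$\Delta_j'=\inf_\nu\big[B_j(\nu)+\Gamma(h^j_\#r_{j,\nu})\big],\qquad h^j(t)=T'_j(u+\sigma_jt).$$

Both $\Delta_j'$ and $\inf B_j$ tend to the same limit $\beta$. So there are $\nu_j$ with $B_j(\nu_j)\to\beta$ and $\Gamma(h^j_\#r_{j,\nu_j})\to0$. By Lemma 1(b), the normalisation of $r_{j,\nu_j}$ tends in $L^1$ to a Gaussian $P_{z,\epsilon}$ with covariance

$$\Sigma(z)=W(c)\operatorname{diag}(a(c,z))^{-2}W(c)^\top,\qquad c=T(u),$$

where the $a_i$ belong to $\psi_0$. Push-forward by $h^j$ preserves $L^1$ distances, so (3) gives $\Gamma(h^j_\#P_{z,\epsilon})\to0$. By Fubini's theorem, for almost every $u$ this holds for almost every $(z,\epsilon)$. The maps $h^j$ do not depend on $(z,\epsilon)$.

**3. Recovering the order.** Let $M(z)$ be the Cholesky factor of $\Sigma(z)$ in the order $\pi$. By Lemma 3(a), the row directions of $M(z)^{-1}$ are the same for almost every $z$. Taking $L=M(z^*)^{-1}$ for one such $z^*$ makes $LW(c)$ admissible. By Lemma 4(b), $\pi$ is a causal order of $A$.

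**4. Recovering the edges.** Now $W\operatorname{diag}(a)^{-1}$ is lower triangular in the order $\pi$, so it equals $M(z)$ up to column signs. Take an edge $i\to k$ in $A\setminus A'$. In each competitor, $u_k$ is a function of $c_k'$ and its parents, which exclude $c'_i$. Lemma 3(b) gives $W_{ki}=0$ a.e., contradicting Assumption 3. This proves (a).

**5. Comparing scores.** Apply Lemma 1 in the coordinates $(c,z)$. Since $\gamma(G_{cc})=0$ for $\psi_0$, dominated convergence gives $e(\theta)\to0$ as $\sigma$ and $\operatorname{Lip}(\psi-\psi_0)$ tend to zero. Choose $\eta\le\eta_0$ so that $e(\theta)\le\lambda/2$. By the proof of Proposition 1,

$$\mathcal J(\theta)-\mathcal J(\theta')=e(\theta')-e(\theta)+\lambda(|A'|-|A|).$$

If $A'\supsetneq A$, this is at least $\lambda/2$. If $A\not\subseteq A'$, it is at least $\delta-\lambda/2-\lambda|A|\ge\lambda/2$. This proves (b). □

For Remark 3, keep $\mathcal J^{\rm norm}$ unrestricted. Restricting $q$ in $\mathcal J$ can only raise a competitor's cost. The true cost still tends to zero, because the optimal limiting $q$ is a diagonal Gaussian and (7) allows it to be used as a test density.

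### B.5 PROOF OF THEOREM 4

**1. Reduction to admissibility.** Let $h$ be as in Lemma 2, and put $H=J_h$. The two models have the same normalised score, so Theorem 2 gives

$$\lim_{\sigma\to0}[\mathcal J(\theta)-\mathcal J(\theta')]=\mathbb E\,\gamma(G'_{cc})\ge0,\qquad (G'_{cc})^{-1}=H\operatorname{diag}(a)^{-2}H^\top.$$

The limit vanishes exactly when $H$ is admissible at almost every $c$. This holds if $h$ is a permutation of element-wise maps. It remains to prove the converse.

**2. Case (a).** We have $H=J_{T'}W$, with $J_{T'}$ triangular in a causal order of $A'$. By Lemma 4(b), $H$ is diagonal a.e. Since $h$ is Lipschitz, it acts element-wise.

**3. Case (b).** By Lemma 4(a), $H$ is monomial a.e. Let $H_1,H_2$ be its values on two pieces sharing a facet. Continuity implies that $H_1^{-1}H_2$ fixes a hyperplane pointwise, and injectivity of $h$ makes its determinant positive. All its eigenvalues are therefore positive.

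A cycle of length $l\ge2$ in its permutation would contribute as eigenvalues all $l$ roots of an equation $t^l=\kappa\ne0$. At most one of these is positive, so there is no such cycle. All pieces thus share one permutation, and $h$ is a permutation of element-wise maps. □
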